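# MINIMIZATION IN TWO-SIDED KRYLOV SPACES: PRODUCTS, COMMUTATOR RANK AND STORAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** On every linear system, GMRES needs at most one matrix-vector product more than the best method that combines products with $A$ linearly. We determine what remains of this property when products with $A^T$ are admitted as well. Let $m$ be the least number of products with which such a two-sided method reaches a given tolerance, even if its coefficients are tailored to the system. Let $r$ be the rank of $A^TA-AA^T$. A parameter-free randomized method reaches the tolerance with at most $(r+2)m+5(r+1)$ products. If $A$ is known to be normal, $2m+1$ products suffice.

For $m\ge r$, every algorithm, randomized or not, needs order $(r+1)m$ products in the worst case. Without a bound on $r$ it needs a number exponential in $m$, so that GMRES has no two-sided counterpart for general matrices. For normal matrices and methods that combine $s$ stored vectors linearly, $3\le s\le m$, order $m^2/s$ products are necessary and sufficient. All results assume exact arithmetic, and the lower bounds do not restrict the condition number.

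**Key words.** Krylov methods, minimal residuals, normal matrices, short recurrences, matrix-vector complexity.

**AMS subject classifications.** 65F10, 65Y20, 68Q17.

## 1. Introduction.

Consider the system

$$Ax=b \tag{1.1}$$

with a nonsingular matrix $A\in\mathbb R^{n\times n}$ and $b\neq0$. The initial guess is zero, and a fixed preconditioner is taken to be part of $A$. The norm is Euclidean, $e_i$ is the $i$th unit vector, and $K_k(A,b)=\operatorname{span}(b,Ab,\dots,A^kb)$. A *product* is one multiplication of a vector by $A$ or by $A^T$. Arithmetic is exact.

GMRES [12] minimizes the residual over $K_k(A,b)$ with $k+1$ products. It therefore keeps up with every one-sided Krylov method on every individual system; see [14] for stronger forms of this optimality. The price is a long recurrence, which Faber and Manteuffel [6] showed to be unavoidable in general for a fixed inner product.

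Weiss [15] sought to combine minimization with short recurrences by letting the auxiliary matrix $Z_k$ of the orthogonality condition change from step to step. His method uses $A$ and $A^T$, but its iterates stay in the Krylov space of $A$, so GMRES remains the yardstick. In his outlook he proposed to use $Z_k$ as a preconditioner too. Then the transposed products enter the iterates, as they do in CGNR (conjugate gradients on the normal equations) and in the methods of [13].

For such methods GMRES is no longer a yardstick. Already GMRES and CGNR can each be far better than the other [10]. The space within reach after $k$ products is now $V_k$, where

$$V_0=\operatorname{span}(b),\qquad V_{k+1}=V_k+AV_k+A^TV_k. \tag{1.2}$$

Its dimension can grow like $2^k$. This leads to two questions. Is there one method that keeps up with all two-sided methods on every system? Can it be a short recurrence?

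The answer to the first question is governed by the commutator

$$C=A^TA-AA^T. \tag{1.3}$$

Its rank is zero for normal matrices, at most $4j$ for their perturbations of rank $j$, and at most $2j$ for Toeplitz matrices of half-bandwidth $j$. Let $m$ be the number of products used by the best tailored method, in the sense of Definition 1 below, and suppose $\operatorname{rank}C\le r$. We prove the following.

- The tolerance can be reached with at most $(r+2)m+5(r+1)$ products, without knowledge of $m$ or $r$ (Theorem 4). For $m\ge r$ this order is optimal (Theorem 7).
- Matching the minimal residual over all of $V_k$ costs, in the worst case and up to absolute constant factors,
$$N(k,r)=\sum_{j=0}^k\min(2^j,r+1) \tag{1.4}$$
products, for all $k$ and $r$ (Theorems 5 and 7).
- If $r$ is unrestricted, every algorithm can be exponentially slower than the tailored method (Theorem 8).
- With $s$ stored vectors, $3\le s\le m$, keeping up with the tailored method on normal matrices costs order $m^2/s$ products (Theorem 9). The second question thus has a negative answer even for normal matrices.

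The closest earlier methods are due to Elsner and Ikramov [5] and Huhtanen [7]. For normal matrices, where $\dim V_k\le(k+1)(k+2)/2$, they build a basis of $V_k$ vector by vector, with recurrences of slowly growing length. In general this takes order $k^2$ products. We need only $3k+1$.

Worst-case bounds for classes of matrices have recently been settled in terms of the condition number [4] and, for one-sided methods, in terms of the location of the spectrum [3]. Those results compare methods on the hardest member of a class. Here they are compared on each system separately.

Several tools are borrowed. For normal matrices, the Gram matrix of the one-sided Krylov vectors contains the mixed moments; see [9], which treats spectral density estimation. The reordering of words in Lemma 2 is familiar from the theory of operators with low-rank commutator [8]. Two-level polynomial evaluation and lower bounds by counting parameters go back at least to [11]. Conditioning a Gaussian matrix on adaptive products is used as in [2].

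## 2. Two-Sided Krylov Spaces.

We distinguish the methods that serve as a benchmark from those that have to find out about $A$.

**DEFINITION 1.** *A scheme of length $m$ sets $v_0=b$, computes*

$$v_t=Au_t\quad\text{or}\quad v_t=A^Tu_t,\qquad u_t\in\operatorname{span}(v_0,\dots,v_{t-1}),$$

*for $t=1,\dots,m$, and returns some $\tilde x\in\operatorname{span}(v_0,\dots,v_m)$. All choices may depend on $A$ and $b$ in any way, at no cost. For $\varepsilon\ge0$, let $m_\varepsilon(A,b)$ be the least length of a scheme with $\|b-A\tilde x\|\le\varepsilon\|b\|$.*

*An algorithm receives $b$ and has access to $A$ only through products. It may choose arbitrary vectors adaptively, use random numbers, and perform any measurable computation.*

The iterates of GMRES, CGNR, BCG, QMR and the methods of [13, 15] are results of schemes. A scheme of length $m$ returns a vector of $V_m$.

Let $F\in\mathbb R^{n\times p}$ have orthonormal columns whose span contains $b$ and the range of $C$. Since $C$ is symmetric, $C=F\Gamma F^T$ with $\Gamma=F^TCF$. Put

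$$Y_{j,i}=(A^T)^jA^iF,\qquad \mu_{j,i}=F^TY_{j,i}=(A^jF)^T(A^iF), \tag{2.1}$$

and let $W_{a,c}$ be the span of the columns of all $Y_{j,i}$ with $0\le i\le a$ and $0\le j\le c$.

**LEMMA 2.** *We have $A^TY_{j,i}=Y_{j+1,i}$ and*

$$AY_{j,i}=Y_{j,i+1}-\sum_{l=0}^{j-1}Y_{l,0}\,\Gamma\,\mu_{j-1-l,i}. \tag{2.2}$$

*Hence $AW_{a,c}\subset W_{a+1,c}$ and $A^TW_{a,c}\subset W_{a,c+1}$. A scheme with $a$ products with $A$ and $c$ products with $A^T$ returns a vector of $W_{a,c}$. Moreover, $V_k\subset W_{k,k}$.*

*Proof.* Telescoping gives

$$A(A^T)^j=(A^T)^jA-\sum_{l=0}^{j-1}(A^T)^lC(A^T)^{j-1-l}.$$

Multiply by $A^iF$ and insert $C=F\Gamma F^T$ to obtain (2.2). The other statements follow by induction from $b\in W_{0,0}$. □

The space $W_{a,c}$ can have dimension $p(a+1)(c+1)$. The next lemma shows that we can minimize over it without computing a basis.

**LEMMA 3.** *Let $a+c=m$. Suppose that $\Gamma$ and $F,AF,\dots,A^{m+1}F$ are known. Then*

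$$\min_{y\in W_{a,c}}\|b-Ay\| \tag{2.3}$$

*can be computed without further products. A minimizer can be formed with $c$ products with $A^T$.*

*Proof.* The data determine $\mu_{j,i}$ for $0\le i,j\le m+1$. Write

$$y=\sum_{j\le c}\sum_{i\le a}Y_{j,i}\xi_{j,i},\qquad \xi_{j,i}\in\mathbb R^p.$$

By (2.2) and $b=FF^Tb$, the residual $b-Ay$ is a combination of the $Y_{j,i}$ with $i\le a+1$ and $j\le c$. Its coefficients are known affine functions of $\xi$. It remains to find the Gram blocks

$$Y_{j',i'}^TY_{j,i}=F^T(A^T)^{i'}A^{j'}Y_{j,i},\qquad i,i'\le a+1,\quad j,j'\le c.$$

Applying (2.2) $j'$ times expresses $A^{j'}Y_{j,i}$ by blocks $Y_{l,h}$ with $l\le c$ and $h\le a+1+c$. Only known moments occur in this process. Finally,

$$F^T(A^T)^{i'}Y_{l,h}=\mu_{i'+l,h},$$

and both indices are at most $m+1$. Thus $\|b-Ay\|^2$ is a known quadratic function of $\xi$, which we minimize by solving its consistent normal equations.

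For a minimizing $\xi$, the vectors $g_j=\sum_iA^iF\xi_{j,i}$ are combinations of known vectors. Horner's rule

$$y=g_0+A^T\bigl(g_1+A^T(g_2+\dots+A^Tg_c)\bigr) \tag{2.4}$$

takes $c$ products. □

## 3. Minimization with Few Products.

The data in Lemma 3 are the same for all splittings $m=a+c$. So the splitting need not be chosen in advance.

**Algorithm I**

1. *Draw standard Gaussian vectors $\omega_1,\omega_2,\dots$ and compute $C\omega_i$, until $C\omega_i$ lies in the span of its predecessors. With $\Omega=(\omega_1,\dots,\omega_{i-1})$, use the Nyström formula*
$$C=C\Omega\,(\Omega^TC\Omega)^{-1}(C\Omega)^T \tag{3.1}$$
*to obtain an orthonormal basis $F$ of $\operatorname{span}(b)+\operatorname{range}C$ and the matrix $\Gamma$. If $A$ is known to be normal, simply set $F=b/\|b\|$ and $\Gamma=0$.*
2. *For $m=0,1,\dots$ compute $A^{m+1}F$ and the minima (2.3) for all $a+c=m$. Stop when one of them is at most $\varepsilon\|b\|$.*
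3. *Form the corresponding minimizer by (2.4).*

**THEOREM 4.** *Let $r=\operatorname{rank}C$ and $\varepsilon\ge0$. With probability one, Algorithm I returns $\tilde x$ with $\|b-A\tilde x\|\le\varepsilon\|b\|$ after at most*

$$(r+2)\,m_\varepsilon(A,b)+5(r+1) \tag{3.2}$$

*products. If $A$ is known to be normal, the algorithm is deterministic and needs at most $2m_\varepsilon(A,b)+1$ products. In that case step 2 stops exactly at $m=m_\varepsilon(A,b)$.*

*Proof.* Write $C=U\Lambda U^T$ with $\Lambda\in\mathbb R^{r\times r}$ nonsingular and $U^TU=I$. The matrix $U^T(\omega_1,\dots,\omega_r)$ is almost surely nonsingular. Then step 1 stops at $i=r+1$, and (3.1) follows by substitution; for $r=0$ it is read as $C=0$. This step costs $4(r+1)$ products and gives $p\le r+1$.

By Lemma 2, the result of an optimal scheme lies in some $W_{a,c}$ with $a+c=m_\varepsilon(A,b)$. Step 2 therefore stops at some $m\le m_\varepsilon(A,b)$, after $p(m+1)$ products. Step 3 adds at most $m$. This proves both bounds.

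For normal $A$ and $F=b/\|b\|$, every vector of $W_{a,c}$ is the result of a scheme of length $a+c$: compute $Ab,\dots,A^ab$ and apply (2.4). Hence step 2 cannot stop before $m_\varepsilon(A,b)$. □

The algorithm stores $O((r+1)(m+1))$ vectors, and its remaining scalar work is polynomial in $r$ and $m$.

Taking $a=c=k$ in Lemma 3 gives a residual no larger than the minimum over $V_k$, with $(2k+1)p+k$ products once $F$ and $\Gamma$ are known. For normal matrices this is $3k+1$. A small modification gives the right order for all $k$ and $r$.

**THEOREM 5.** *Given $k$ and a bound $r\ge\operatorname{rank}C$, an algorithm with $O(N(k,r))$ products finds, with probability one, a vector $\tilde x$ such that*

$$\|b-A\tilde x\|\le\min_{y\in V_k}\|b-Ay\|.$$

*Proof.* Let $d=\lfloor\log_2(r+1)\rfloor$. If $k\le d$, apply all words of length at most $k+1$ in $A$ and $A^T$ to $b$, and minimize directly. This takes fewer than $2^{k+2}$ products, while $N(k,r)=2^{k+1}-1$.

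If $k>d$, compute $V_d$ in this way and perform step 1 of Algorithm I. Let $F$ span $V_d+\operatorname{range}C$, so that $p\le3(r+1)$. Lemma 2 gives $V_k\subset W_{k-d,k-d}$. By Lemma 3, the total cost is $O((r+1)(k-d+1))$. Since $N(k,r)\ge2^d(k-d+1)$ and $2^d>(r+1)/2$, the claim follows. □

## 4. Lower Bounds in Terms of the Rank.

We say that an algorithm *halves the residual* if it returns $\tilde x$ with $\|b-A\tilde x\|\le\|b\|/2$. Probabilities refer to both the random system and the algorithm. By averaging, each algorithm then fails with at least the stated probability on some fixed system.

We use the following standard fact, which is proved by induction on the number of products. Let $X$ have independent standard Gaussian entries. Suppose that $X$ and $X^T$ have been applied to adaptively chosen vectors, and let $P$ and $P'$ be the orthogonal projectors onto the respective spans. Conditionally on the results,

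$$X=\text{known matrix}+(I-P')\tilde X(I-P) \tag{4.1}$$

in distribution, where $\tilde X$ is an independent standard Gaussian matrix.

For $X\in\mathbb R^{(\ell-1)\times\ell}$ and $\delta>0$, put

$$B=\begin{pmatrix}\delta e_1^T\\ X\end{pmatrix}\in\mathbb R^{\ell\times\ell}. \tag{4.2}$$

**LEMMA 6.** *Let $X$ be standard Gaussian, $\ell\ge3$ and $\eta>0$. There is a $\delta>0$, depending only on $\ell$ and $\eta$, with the following property. Every algorithm that uses at most $\ell-3$ products with $X$ or $X^T$ finds a vector $v$ with $\|Bv-e_1\|\le2/3$ with probability at most $\eta$.*

*Proof.* The inequality implies $\delta\|v\|\ge1/3$ and $\|Xv\|\le2/3$, hence

$$\|Xv\|\le2\delta\|v\|,\qquad v\ne0. \tag{4.3}$$

Let the algorithm compute $Xv$ at the end. Orthonormalize the vectors multiplied by $X$ in their order of appearance, omitting dependent ones. This gives $Q=(q_1,\dots,q_l)$.

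When $q_j$ is chosen, at most $\ell-3$ products have been made. So there is a unit vector in $\mathbb R^{\ell-1}$, determined by the past, that is orthogonal to $Xq_1,\dots,Xq_{j-1}$ and to all vectors multiplied by $X^T$ so far. By (4.1), the component of $Xq_j$ along it is conditionally Gaussian with variance one. The distance $d_j$ of $Xq_j$ from the span of its predecessors is therefore at most $\tau$ with conditional probability at most $\tau$.

Let $\tau\le1$. With probability at least $1-\ell\tau$, all $d_j$ exceed $\tau$. The product of the singular values of $XQ$ is $\prod_jd_j$, and each of them is at most $\|X\|$. On this event,

$$\|Xv\|\ge\left(\frac{\tau}{\max(1,\|X\|)}\right)^{\ell}\|v\|.$$

Choose $\tau\le\eta/(2\ell)$. Then choose $\delta$ so that the factor on the right exceeds $2\delta$ with probability at least $1-\eta/2$. This excludes (4.3) with probability at least $1-\eta$. □

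**THEOREM 7.** *Let $r\ge0$ and $\eta>0$.*

*(i) For every $k$ there is a random system with $\operatorname{rank}C\le r$ and $x\in V_k$ on which every algorithm with at most $N(k,r)/256-2$ products halves the residual with probability at most $\eta$.*

*(ii) For every $m\ge r$ there is a random system with $\operatorname{rank}C\le r$ and $m_0(A,b)\le m$ on which the same holds for every algorithm with at most $(r+1)m/256-2$ products.*

*Proof.* We may assume that the stated number of products is nonnegative. Throughout, $B$ is as in Lemma 6. It is almost surely nonsingular.

First let $r<16$, and put $k=m$ in case (ii). With $\ell=\lfloor(k+1)/2\rfloor$, take

$$A=\begin{pmatrix}0&B\\B^T&0\end{pmatrix},\qquad b=\begin{pmatrix}e_1\\0\end{pmatrix}.$$

Then $C=0$ and $x\in K_{2\ell-1}(A,b)\subset K_k(A,b)$. One product with $A$ costs two with $X$ or $X^T$. Lemma 6 therefore covers $(\ell-3)/2\ge k/4-3/2$ products. This suffices, because $N(k,r)$ and $(r+1)k$ are at most $16(k+1)$.

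Now let $r\ge16$. For integers $d,t\ge1$, put $\ell=2^dt+1$. Let $f_w$ be an orthonormal basis of a further space, indexed by the binary strings $w$ of length at most $d$. Define $H_0$ on this space by

$$f_{w0}^TH_0f_w=1,\qquad f_w^TH_0f_{w1}=1\qquad(|w|<d),$$

with all other entries zero. Then $\|H_0\|\le2$, so $H=5I+H_0$ satisfies $\|H^{-1}\|\le1/3$.

Let $J$ map $f_\emptyset$ to $e_1\in\mathbb R^\ell$, the $f_w$ with $|w|=d$ bijectively to $e_2,\dots,e_{2^d+1}$, and the other $f_w$ to zero. Take

$$A=\begin{pmatrix}0&B&J\\B^T&0&0\\0&0&H\end{pmatrix},\qquad b=\begin{pmatrix}e_1\\0\\0\end{pmatrix},\qquad x=\begin{pmatrix}0\\B^{-1}e_1\\0\end{pmatrix}. \tag{4.4}$$

The matrix $D=A-A^T$ has rank less than $2^{d+2}$. Since $C=AD-DA$, we get $\operatorname{rank}C<2^{d+3}$.

If $\tilde x=(\tilde x_1,\tilde x_2,\tilde x_3)$ halves the residual, then $\|\tilde x_3\|\le1/6$, and so $\|B\tilde x_2-e_1\|\le2/3$. By Lemma 6, this has probability at most $\eta$ for algorithms with at most

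$$(\ell-3)/2=2^{d-1}t-1 \tag{4.5}$$

products.

Next we construct a scheme for $x$. The products $Ab=(0,\delta e_1,0)$ and $A^Tb=(0,\delta e_1,f_\emptyset)$ give $(0,e_1,0)$ and $(0,0,f_\emptyset)$. For $|w|<d$, applying $A$ and $A^T$ to $(0,0,f_w)$ gives the two children, up to vectors already known. Applying $A$ at the leaves gives $(e_i,0,0)$ for $2\le i\le2^d+1$. These vectors lie in $V_{d+2}$, and $3\cdot2^d$ products have been used.

Identify $e_1^\perp$ with $\mathbb R^{\ell-1}$. For $u\in e_1^\perp$,

$$A(u,0,0)=(0,X^Tu,0),\qquad A^2(u,0,0)\in(XX^Tu,0,0)+\operatorname{span}(b).$$

Let $E$ consist of the first $2^d$ unit vectors of $\mathbb R^{\ell-1}$. The square matrix $(E,XX^TE,\dots,(XX^T)^{t-1}E)$ is almost surely nonsingular. Indeed, its determinant is a polynomial in $X$, and it is nonzero when $XX^T$ is block tridiagonal with blocks $I,3I,I$ of order $2^d$.

Horner's rule thus produces any prescribed $(u,0,0)$ with $2(t-1)$ further products. One more gives $(0,X^Tu,0)$. As the range of $X^T$ and $e_1$ together span $\mathbb R^\ell$, we conclude that

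$$x\in V_{d+2t+1},\qquad m_0(A,b)\le3\cdot2^d+2t-1. \tag{4.6}$$

For (i) we have $k\ge4$. Choose $d=\min(\lfloor\log_2r\rfloor,k)-3$ and $t=\lfloor(k-d-1)/2\rfloor$. Then $\operatorname{rank}C\le r$, $x\in V_k$ and $t\ge(k-d)/4$. Moreover,

$$N(k,r)\le2^{d+1}+2^{d+4}(k-d)\le2^{d+7}t,$$

so (4.5) proves the claim.

For (ii), choose $d=\lfloor\log_2r\rfloor-3$ and $t=\lfloor m/4\rfloor$. Then (4.6) gives $m_0(A,b)\le m$, and $2^{d-1}t\ge(r+1)m/160$. □

## 5. General Matrices.

With $r=m$, Theorem 7 separates algorithms from schemes quadratically. It also shows that minimizing over all of $V_k$ can cost order $2^k$ products. One might still hope to compete with the schemes of length $k$ at polynomial cost, since they reach only a small part of $V_k$. We now exclude this by hiding a short scheme in the matrix.

**THEOREM 8.** *For every integer $q\ge2$ and every $\eta>0$ there is a random system of order $11\cdot2^q$ with*

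$$m_0(A,b)\le34q+45$$

*on which every algorithm with fewer than $2^{q/2-1}$ products halves the residual with probability at most $\eta$.*

*Proof.* Let $\ell=2^q$, and let $T$ be the largest integer below $2^{q/2-1}$.

*The system.* Let $\theta=(\theta_1,\dots,\theta_q)$ consist of $2\times2$ matrices with independent entries uniform on $[-1,1]$. Let $E_1,E_2$ be independent standard Gaussian $\ell\times\ell$ matrices, independent of $\theta$. Put

$$R=\theta_1\otimes\dots\otimes\theta_q,\qquad y=Re_1,\qquad z=E_1y+RE_2y. \tag{5.1}$$

Given these data, draw $X$ from the conditional law of a standard Gaussian $(\ell-1)\times\ell$ matrix whose kernel is $\operatorname{span}(z)$. Define $B$ by (4.2), with $\delta$ to be chosen last. Almost surely $B$ is nonsingular and $B^{-1}e_1=z/(\delta z_1)$.

The four orthogonal matrices

$$\sigma_1=I,\quad\sigma_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\sigma_4=\sigma_2\sigma_3$$

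form a basis of $\mathbb R^{2\times2}$. Define $G_1,\dots,G_4$ on $\mathbb R^\ell$ by

$$G_i(v_1\otimes\dots\otimes v_q)=v_2\otimes\dots\otimes v_q\otimes\sigma_iv_1.$$

Then $R$ is a product of $q$ linear combinations of the $G_i$.

Let $(M_5,\dots,M_{11})=(I,G_1,G_2,G_3,G_4,E_1,E_2)$. The matrix $A$ has $11\times11$ blocks of order $\ell$. Its nonzero blocks are

$$A_{1,1}=B,\qquad A_{2,2}=A_{3,3}=I,\qquad A_{j,j}=jI\quad(j\ge4),$$

$$A_{1,4}=I,\qquad A_{2,j}=I\quad(j\ge4),\qquad A_{3,j}=M_j\quad(j\ge5).$$

Write $[v]_j$ for the vector with $v$ in block $j$ and zeros elsewhere. Take $b=[e_1]_1$. The matrix $A$ is block upper triangular and nonsingular, and $x$ is a multiple of $[z]_1$.

*A short scheme.* Suppose $[v]_2$ is known, and let $M$ be any linear combination of the $M_j$. One product gives

$$A^T[v]_2-[v]_2=\sum_{j\ge4}[v]_j.$$

On these eight blocks $A^T$ acts by distinct scalars. Seven more products therefore give every $[v]_j$ with $j\ge4$. Applying $A$ to a suitable combination, and subtracting known vectors, gives $[w]_3$ with $w=Mv$.

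Similarly, $A^T[w]_3-[w]_3=\sum_{j\ge5}[M_j^Tw]_j$, so seven products give $[w]_5$. One more gives $[w]_2$, because $A[w]_5=[w]_2+[w]_3+5[w]_5$. Altogether, $[v]_2\mapsto[Mv]_2$ costs 17 products.

The identities

$$A^Tb=\delta b+[e_1]_4,\qquad A[v]_4=[v]_1+[v]_2+4[v]_4$$

show that two products lead from $b$ to $[e_1]_2$, and nine lead from $[z]_2$ to $[z]_1$. Evaluating (5.1) takes $2q+2$ applications of matrices $M$. Hence $m_0(A,b)\le17(2q+2)+11$.

*What an algorithm can see.* If $\tilde x$ halves the residual, then $\|\tilde x_4\|\le1/8$. This implies the event

$$\mathcal S=\{\|B\tilde x_1-e_1\|\le2/3\}.$$

A product with $A$ or $A^T$ requires one product with $X$ or $X^T$, and products of $E_1,E_2$ or their transposes with at most two vectors. For each such vector $v$ we reveal all four of $E_1v$, $E_1^Tv$, $E_2v$, $E_2^Tv$. We may assume that there are exactly $2T$ of these vectors. Let $L_t$ be the span of the first $t$.

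For a subspace $L\subset\mathbb R^\ell$ with orthogonal projector $P$, put

$$\Sigma(\theta,L)=\|(I-P)y\|^2\bigl[(I-P)+R(I-P)R^T\bigr], \tag{5.2}$$

and let $\lambda(\theta,L)$ be its smallest eigenvalue. For fixed $\theta$ and $L$, this is the covariance of $E_1y+RE_2y$ given the answers on $L$, by (4.1). It decreases as $L$ grows. We claim that

$$\kappa(\tau):=\sup_{\dim L\le2T}\ \operatorname{Prob}_\theta\{\lambda(\theta,L)\le\tau\}\longrightarrow0\qquad(\tau\to0). \tag{5.3}$$

Fix $L$. The first factor in (5.2) is a nonzero polynomial in $\theta$, because the vectors $Re_1$ span $\mathbb R^\ell$.

For the second factor we use an averaging identity familiar from quantum information theory. Let $g$ run through the $4^q$ tensor products of the $\sigma_i$. The mean of $gPg^T$ is $(\dim L/\ell)I$, as one checks for a single tensor factor and extends by linearity. The mean of the squared Frobenius norm of $PgP$ is therefore $(\dim L)^2/\ell<1$. So for some $g$ there is no nonzero $h\in L$ with $g^Th\in L$. For $R=g$, the bracket in (5.2) is nonsingular.

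Thus $\det\Sigma$ is a nonzero polynomial in $\theta$, and the probability in (5.3) decreases to zero for each $L$. This probability is upper semicontinuous in $L$, and the Grassmann manifolds are compact. Dini's theorem gives (5.3).

*Comparison with an independent kernel.* Denote the law constructed above by $\mathcal P$. Let $\mathcal N$ be the law in which $z$ is instead standard Gaussian and independent of $\theta,E_1,E_2$, with $X$ drawn from $z$ as before. Under $\mathcal N$, the matrix $X$ is standard Gaussian, and $\theta,X,E_1,E_2$ are independent.

Let $\mathcal F_t$ be generated by $\theta,z,X$, the random numbers of the algorithm, and the answers for the first $t$ vectors. Put $\lambda_t=\lambda(\theta,L_t)$. On $\{\lambda_t>0\}$, let $\psi_t$ be the Gaussian density whose covariance is $\Sigma(\theta,L_t)$ and whose mean is the part of $E_1y+RE_2y$ fixed by these answers. Let $\phi$ be the standard Gaussian density. On this event, the density of $\mathcal P$ relative to $\mathcal N$ on $\mathcal F_t$ is

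$$\psi_t(z)/\phi(z). \tag{5.4}$$

For $t=0$ this is the definition. For $t\ge1$, condition on $\mathcal F_{t-1}$, which fixes the $t$th vector. Under $\mathcal N$, the pair $(E_1,E_2)$ is Gaussian conditioned on the earlier answers. Under $\mathcal P$ it is conditioned in addition on the linear equation $E_1y+RE_2y=z$. By Bayes' formula, the ratio of the two densities of the next answer is $\psi_t(z)/\psi_{t-1}(z)$. These ratios telescope to (5.4).

Consequently, for every $\mathcal E\in\mathcal F_t$ and all $\tau,\beta>0$,

$$\mathcal P(\mathcal E,\ \lambda_t\ge\tau,\ \|z\|\le\beta)\le\tau^{-\ell/2}e^{\beta^2/2}\,\mathcal N(\mathcal E). \tag{5.5}$$

*Choice of the constants.* Choose $\beta$ with $\mathcal P(\|z\|>\beta)\le\eta/3$, and put $\eta'=\eta/(6T+3)$. By (5.3), we can choose $\tau_0,\dots,\tau_{2T}>0$ successively so that

$$\kappa(\tau_0)\le\eta',\qquad \tau_t^{-\ell/2}e^{\beta^2/2}\kappa(\tau_{t+1})\le\eta'.$$

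These numbers depend neither on the algorithm nor on $\delta$.

The event $\{\lambda_{t+1}<\tau_{t+1}\}$ belongs to $\mathcal F_t$. Its $\mathcal N$-probability is at most $\kappa(\tau_{t+1})$, because $L_{t+1}$ is independent of $\theta$ under $\mathcal N$. Apply (5.5) at the first index where the bound $\lambda_t\ge\tau_t$ fails. This gives

$$\mathcal P(\|z\|\le\beta,\ \lambda_t<\tau_t\text{ for some }t)\le\eta/3.$$

A last application of (5.5) yields

$$\mathcal P(\mathcal S)\le\frac{2\eta}{3}+\tau_{2T}^{-\ell/2}e^{\beta^2/2}\,\mathcal N(\mathcal S).$$

Under $\mathcal N$, the matrices $E_1,E_2$ are merely additional random numbers, and the algorithm makes $T\le\ell-3$ products with $X$ or $X^T$. By Lemma 6 we can choose $\delta$, independently of the algorithm, so that the last term is at most $\eta/3$. □

Some ill-conditioning is unavoidable in such examples, since CGNR halves the residual with $O(\operatorname{cond}A)$ products.

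## 6. Short Recurrences.

We return to normal matrices and limit the storage. A scheme *stores $s$ vectors* if, besides $b$, it holds $s$ vectors, initially zero. In each step it multiplies a linear combination of these and $b$ by $A$ or $A^T$. It then replaces the stored vectors by $s$ linear combinations of them, $b$ and the new product. The result is a combination of the final vectors and $b$. Scalars are not counted.

**THEOREM 9.** *(i) Let $A$ be normal, and let $m$ and $s\ge3$ be given. There is an algorithm that stores $s$ vectors, uses at most*

$$2(m+1)\left\lceil\frac{m+2}{s-2}\right\rceil+m$$

*products, and attains a residual no larger than that of any scheme of length $m$.*

*(ii) Let $m\ge2$, $s\ge1$ and $(2s+1)(T+1)\le(m^2-1)/8$. There is a system with normal $A$ and $m_0(A,b)\le m$ on which no scheme of length $T$ that stores $s$ vectors halves the residual.*

*Proof.* (i) Lemma 3 requires the numbers $(A^jb)^T(A^ib)$ for $j\le i\le m+1$. Run through $b,Ab,\dots,A^{m+1}b$ repeatedly. In each pass, retain $s-2$ consecutive vectors and form their inner products with themselves and all later ones. This takes $\lceil(m+2)/(s-2)\rceil$ passes.

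Then choose the best splitting $m=a+c$. In each further pass, accumulate $s-2$ of the vectors $g_j$, starting with the largest indices, and continue Horner's rule (2.4). One stored vector carries the powers and one carries the Horner sum. There are no more passes than before, and at most $m$ products with $A^T$.

(ii) Put $a=\lfloor m/2\rfloor$ and $\nu=a(a+1)/2\ge(m^2-1)/8$. For normal $A$, every vector of a scheme is $f(A,A^T)b$, with a real polynomial $f(\xi,\zeta)$ in two commuting variables.

We count parameters. In one step, the vector to be multiplied depends on $s+1$ numbers. Modulo the constant polynomial, the new stored polynomials are $s$ combinations of $s+1$ polynomials. Their coefficient vectors lie in a hyperplane of $\mathbb R^{s+1}$. We may therefore assume, without shrinking the span, that one of the $s+1$ polynomials is dropped after multiples of it have been added to the others. This takes $s$ more numbers.

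The residual polynomials $\Pi=1-\xi f$ of all the schemes in question thus lie in a finite union of polynomial images of a space of dimension

$$(2s+1)T+s+1<\nu.$$

Divide each $\Pi$ by the sum $\|\Pi\|_1$ of the absolute values of its coefficients, and let $\mathcal Z$ be the closure of the resulting set. It is a compact semialgebraic set of nonzero polynomials, and $\dim\mathcal Z<\nu$. Here we use that closure and semialgebraic maps do not increase dimension, and that the dimension of a semialgebraic family is at most that of its base plus the largest fibre dimension [1].

For $\Pi\in\mathcal Z$, the set $\{\lambda\in\mathbb C:\Pi(\lambda,\bar\lambda)=0\}$ has real dimension at most one. Hence the tuples $(\lambda_1,\dots,\lambda_\nu)$ on which some member of $\mathcal Z$ vanishes form a set of dimension less than $2\nu$. For almost every tuple, compactness gives

$$\gamma:=\min_{\Pi\in\mathcal Z}\max_i|\Pi(\lambda_i,\bar\lambda_i)|>0. \tag{6.1}$$

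Now consider the real polynomials of degree at most $a$ in each variable. The antisymmetric ones form a space of dimension $\nu$ and take imaginary values at $(\lambda,\bar\lambda)$. The symmetric ones form a space of dimension $\nu+a+1$ and take real values there.

For some tuple, and hence for almost all, the evaluations at $\lambda_1,\dots,\lambda_\nu$ are linearly independent on the first space. Likewise, the evaluations at $0,\lambda_1,\dots,\lambda_\nu$ are independent on the second. Fix a tuple of nonzero numbers with both properties and (6.1). For all small $\delta>0$ there is then a polynomial $f$ of these degrees with

$$f(\lambda_i,\bar\lambda_i)=1/\lambda_i,\qquad f(\delta,\delta)=1/\delta.$$

Let $A$ be block diagonal, with the scalar block $\delta$ and the real $2\times2$ blocks that represent multiplication by the $\lambda_i$. Give $b$ the entry 1 in the scalar block and a vector of norm $\nu^{-1/2}$ in each other block. Then $A$ is normal, $\|b\|=\sqrt2$ and $x=f(A,A^T)b\in W_{a,a}$. Thus $m_0(A,b)\le2a\le m$.

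Let $\Pi$ be the residual polynomial of a scheme of length $T$ that stores $s$ vectors. If $\|\Pi\|_1\ge\sqrt\nu/\gamma$, then (6.1) gives a residual norm of at least 1. Otherwise $\Pi(0,0)=1$ gives

$$|\Pi(\delta,\delta)|\ge1-\delta\sqrt\nu/\gamma>3/4$$

for small $\delta$. In both cases the residual norm exceeds $\|b\|/2$. □

Every iterate of GMRES or CGNR can be evaluated by Horner's rule with one stored vector. On the systems of part (ii) with $s=1$, both methods therefore need order $m^2$ products to halve the residual. Algorithm I solves these systems exactly with at most $2m+1$ products.

Part (ii) allows arbitrary coefficients. It is unaffected by any choice of step-dependent inner products such as the $Z_k$ of [15].

## 7. Outlook.

Algorithm I has been analyzed only in exact arithmetic, and we report no experiments. Its moment matrices can be very ill-conditioned. A practical version would need an orthogonalized formulation and a perturbation theory for commutators that are only approximately of low rank.

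Two complexity questions remain open. We do not know whether the factor 2 for normal matrices is optimal. Nor have we determined the exact cost of competing with schemes of length $m$ when $m<r$. In that range Theorems 7 and 8 give lower bounds, but they do not in general match the upper bounds.

## 8. Conclusion.

The optimality of GMRES on each individual system extends to methods that use the transpose, at a cost governed by the rank of $A^TA-AA^T$. For normal matrices the number of products at most doubles, apart from one extra product. For rank $r$ and $m\ge r$, the loss is of order $r+1$, and for general matrices it can be exponential. Bounded storage forces a quadratic loss already in the normal case.
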